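# Learning Hierarchical Island Wrappers of Bounded Order in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Island wrappers locate information by the anchor strings around it. We extend them by regions, such as records or lists, which are opened and closed by further anchors and which the user never marks. All anchor sets are finite, and documents with surplus opening or closing anchors are rejected. A parameter, the order, limits how deeply a region nests within itself and how far conditions depend on one another.

For every fixed order, these wrappers are learnable in polynomial time from corrections of marked tuples. No bound is imposed on the arity, on the number of regions, or on the number and length of the anchors. The hypotheses are efficient extraction procedures which need not belong to the class. Positive examples suffice for approximate learning on a given collection of documents, and for exact learning if a text containing all anchors is supplied. If the order is unbounded, if surplus anchors are ignored, or if tuples come without positions, learning is at least as hard as learning DNF formulas.

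## 1 Motivation

Someone who wants data from a Web site can point at the data and can tell a right answer from a wrong one. Such a person cannot be expected to explain the source code of the pages, or to judge artificial pages composed by a learning algorithm. An extraction system must therefore discover the relevant syntax on its own, from remarks about documents which it did not choose.

Grieser, Jantke, Lange, and Thomas [12] describe this interaction and introduce island wrappers, a class of elementary formal systems with negation. They prove that island wrappers with at most $k$ strings per anchor language are learnable in the limit from marked text. Their learner knows $k$ and searches a space which is exponential in $k$. They leave two tasks open: to find efficient algorithms, and to treat hierarchically structured sources.

The two tasks appear to conflict. In a hierarchical document, the correctness of a tuple depends on the records and lists in which its components lie. Their boundaries are unmarked, and there may be arbitrarily many. The learner does not even know which strings signal a boundary. It thus faces an automaton with hidden states, and in general such automata cannot be learned efficiently from examples under cryptographic assumptions (cf. [15]). We show that both tasks can nevertheless be solved together for a large class of wrappers.

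## 2 Introduction

Consider the following menu.

```
<section> <h3>Monday</h3> <li>Soup</li> <li>Stew</li> </section>
<section> <h3>Tuesday</h3> <aside> <li>Vouchers</li> </aside>
          <li>Pie</li> </section>
```

*Figure 1.*

The user wants (Monday, Soup), (Monday, Stew), and (Tuesday, Pie). The obvious island wrapper joins each heading to the nearest item, so it misses two pairs and returns (Tuesday, Vouchers). The intended rule is that heading and item share a section and that the item lies outside every aside. We call sections and asides *regions*. To the learner the page is just a string of characters, and any finite sets of strings might delimit its regions.

Our main result, Theorem 5, states that wrappers with such regions are learnable from corrections in polynomial time, provided their *order* is fixed. Order 3 covers all finite template graphs in which each anchor identifies one edge, however deeply their loops are nested. Order $2h+2$ covers any number of unknown tag pairs nested to depth $h$. For the island wrappers of [12] with finite anchor languages, the number of corrections can be made independent of the documents (Theorem 6). Theorems 7 and 8 treat positive examples, and Theorems 3 and 4 explain our restrictions.

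The proofs rest on one observation. As long as opening and closing anchors are properly matched, a hidden state is a difference of two counts. The requirement that they are properly matched is itself a polynomial equation in these counts. Adding the squares of all such equations gives a single linear condition on occurrence counts of substrings. It can be learned without ever finding the regions.

Further work on island wrappers concerns the decomposition of the learning task and learning by queries (cf. [13, 11]). For the underlying formal systems see [18]. Kushmerick [17] obtains efficient learners for several classes with one string per delimiter, while his learners for nested classes are exponential in the number of attributes. Other approaches to hierarchical sources are given the hierarchy [20], the parse tree [22, 5], or the distinction between mark-up and data [8].

Several of our tools are known. Languages are described by hyperplanes in spaces of string features in [7, 16]. Regions behave like places of Petri nets (cf. [3]), and our tests resemble the counting logic of [23]. The product rule in Lemma 1 is a variant of the infiltration product [6]. The learners adapt the perceptron [21], Winnow with infinitely many attributes [19, 4], and the closure algorithm (cf. [14]). Shrinking a hypothesis until the target is dense in it is an idea found in [10]. Our contribution is the representation of wrappers with hidden regions in Theorem 2, and the guarantees derived from it.

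## 3 Hierarchical Island Wrappers

In this section, we define the wrappers, illustrate their power, and represent them by linear conditions.

### 3.1 Island Wrappers

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. For a document $D=d_1\cdots d_N$, let $D[a,b]=d_{a+1}\cdots d_b$. A word *ends at* position $p\in\{1,\dots,N\}$ if it is a suffix of $D[0,p]$. In particular, $\lambda$ ends everywhere.

Let $n$ be the arity of the tuples, and put $t=2n+1$. A *marking* $x$ consists of a document $D$ and positions $0=b_0<b_1<\dots<b_t=N$. Its $i$-th *piece* is $(i,D,b_{i-1},b_i)$, and the *text* of this piece is $D[b_{i-1},b_i]$. The texts of the even pieces form the extracted tuple.

For finite sets $P,S\subseteq\Sigma^*$ and $F\subseteq\Sigma^+$, let
$$G(P,F,S)=P\cdot(\Sigma^+\setminus\Sigma^*F\Sigma^*)\cdot S .$$

**Definition 1** *A flat wrapper consists of such triples $(P_i,F_i,S_i)$ for $1\le i\le t$. It accepts a marking iff, for all $i$, the text of the $i$-th piece belongs to $G(P_i,F_i,S_i)$.*

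The island wrapper of [12, Figure 3] with finite left and right anchor languages $L_j,R_j$ is the flat wrapper with the following triples.

| piece | triple |
|---|---|
| $1$ | $(\{\lambda\},\emptyset,L_1)$ |
| $2j$ | $(\{\lambda\},R_j,\{\lambda\})$ |
| $2j+1$, for $1\le j<n$ | $(R_j,L_{j+1},L_{j+1})$ |
| $t$ | $(R_n,\emptyset,\{\lambda\})$ |

Anchors may overlap or contain each other.

### 3.2 Beyond Island Wrappers

A test is true or false at each position of a document. We identify these values with 1 and 0.

**Definition 2** *Tests, regions, and their orders are defined as follows.*

1. *A finite set $A\subseteq\Sigma^+$ is a test of order 1. It holds at $p$ iff a word of $A$ ends at $p$.*
2. *If $\tau,\tau'$ are tests of orders $e,e'$, then $\neg\tau$ and $\tau\wedge\tau'$ are tests of orders $e$ and $e+e'$.*
3. *If $o,c$ are tests of orders $e,e'$ and $h\ge1$, then $\rho=(o,c,h)$ is a region of height $h$ and order $h(1+\max\{e,e'\})$. Its depth at $p$ is*
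$$z_\rho(p)=\sum_{q\le p}\bigl(o(q)-c(q)\bigr).$$
4. *For $0\le j\le h$, the expression $[\rho=j]$ is a test with the same order as $\rho$. It holds at $p$ iff $z_\rho(p)=j$.*

*A document is well-formed for $\rho$ iff $0\le z_\rho(p)\le h$ for all $p$.*

**Definition 3** *A hierarchical wrapper $W$ consists of a flat wrapper, finite sets $In_i$ and $End_i$ of tests for $1\le i\le t$, and a finite set $Reg$ of regions. The set $Reg$ contains every region that occurs anywhere in $W$. A marking is accepted by $W$ iff*

1. *the flat wrapper accepts it,*
2. *its document is well-formed for every region in $Reg$, and*
3. *for all $i$, the tests in $In_i$ hold at every $p$ with $b_{i-1}<p\le b_i$, and the tests in $End_i$ hold at $b_i$.*

The words in the finite sets of $W$ are its *anchors*. The *size* of $W$ is $|\Sigma|$ plus the length of $W$ written out, so it is at least $t$. For $d\ge1$, let $\mathcal{HW}_d$ be the class of hierarchical wrappers whose tests and regions have order at most $d$. It contains all flat wrappers. Throughout, $d$ is fixed, and constants and degrees of polynomials may depend on it.

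In Figure 1, let $\sigma$ and $\alpha$ be the regions of height 1 delimited by the section tags and the aside tags. Start from the obvious island wrapper, replace $F_3$ by $\emptyset$, and put $In_3=\{[\sigma=1]\}$ and $End_3=\{[\alpha=0]\}$. This wrapper has order 2 and extracts the three desired pairs.

### 3.3 Expressiveness

Call a family of anchor sets *separated* if no word of one set is a suffix of a word of another. Then at most one of the sets holds at each position, so a document spells a sequence of sets. Separation is needed only in the next theorem.

**Theorem 1**

1. *Let the edges of a finite directed multigraph with a start vertex carry separated anchor sets. At order 3, one can require that the document spells a walk from the start vertex, and test the current vertex.*
2. *Let finitely many tag types $a$ have separated opening and closing sets $O_a,C_a$. At order $2h+2$, one can require that the document spells a properly nested sequence of depth at most $h$, and test the type of the $j$-th open tag.*

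*Both constructions have polynomial size.*

*Proof.* For (1), let $A_e$ be the set on edge $e$. For a vertex $q$, let $I_q$ and $O_q$ be the unions of the sets on its incoming and outgoing edges. If $q$ is not the start vertex, put $\rho_q=(I_q,O_q,1)$ and $at_q=[\rho_q=1]$. For the start vertex, put $\rho_q=(O_q,I_q,1)$ and $at_q=[\rho_q=0]$. For each loop $e$ at $q$, add $\neg(A_e\wedge\neg at_q)$ to every $In_i$.

As long as the edges read form a walk, $at_q$ holds exactly for its current vertex. An edge that does not continue the walk either drives the depth belonging to its tail out of range or, if it is a loop, violates the added test.

For (2), put $\nu=(\bigcup_aO_a,\bigcup_aC_a,h)$ and, for $1\le j\le h$,
$$\rho_{a,j}=(O_a\wedge[\nu=j],\ C_a\wedge[\nu=j-1],\ 1).$$
Add $[\nu=0]$ to $End_t$. Until the first error, $z_\nu$ is the number of open tags, and $[\rho_{a,j}=1]$ says that the $j$-th one has type $a$. An underflow or overflow violates well-formedness for $\nu$. A closing tag of the wrong type gives some $\rho_{a,j}$ depth $-1$. □

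### 3.4 A Linear Representation

For a sequence $\bar u=(u_1,\dots,u_e)$ of words in $\Sigma^*$, with $e\ge1$, let $X_{\bar u}(p)$ be the number of sequences $1\le p_1<\dots<p_e=p$ such that each $u_j$ ends at $p_j$. The document is suppressed in this notation.

A *counting function* of degree $e$ and weight $w$ is a rational linear combination of functions $X_{\bar u}$, where the sequences have length at most $e$ and the absolute values of the coefficients sum to at most $w$. The constant 1 is $X_{(\lambda)}$.

**Lemma 1** *Let $f,f'$ be counting functions of degrees $e,e'$ and weights $w,w'$.*

1. *The function $p\mapsto\sum_{q\le p}f(q)$ is a counting function of degree $e+1$ and weight $2w$.*
2. *The product $ff'$ is a counting function of degree $e+e'$ and weight $3^{e+e'}ww'$.*

*Neither operation introduces a new word other than $\lambda$.*

*Proof.* Assertion (1) follows from $\sum_{q\le p}X_{\bar u}(q)=X_{\bar u}(p)+X_{(\bar u,\lambda)}(p)$.

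For (2), note that $X_{\bar u}(p)X_{\bar v}(p)$ counts pairs of sequences ending in $p$. Merge such a pair into one increasing sequence, of length less than $e+e'$. Record for each member whether it comes from the first sequence, the second, or both. There are at most $3^{e+e'}$ such records.

Two words end at the same position iff one is a suffix of the other and the longer one ends there. Hence, for each record, either there is no pair in any document, or the pairs are counted by a single function $X_{\bar w}$. □

**Lemma 2** *Let $\tau$ be a test of order $e$ in a wrapper of size at most $s$. There is a counting function $f_\tau$ of degree $e$ and weight $O(s^e)$ that equals $\tau$ on every document which is well-formed for all regions occurring in $\tau$.*

*Proof.* Cancel double negations and use induction. For an anchor set $A$, add up the $X_{(u)}$ over those $u\in A$ that have no proper suffix in $A$. Exactly one of these words ends at $p$ if $A$ holds there, and none otherwise. Next, put $f_{\neg\tau}=1-f_\tau$ and $f_{\tau\wedge\tau'}=f_\tau f_{\tau'}$. For $\rho=(o,c,h)$, put
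$$\hat z_\rho(p)=\sum_{q\le p}\bigl(f_o(q)-f_c(q)\bigr),\qquad
f_{[\rho=j]}=\prod_{\substack{0\le l\le h\\ l\ne j}}\frac{\hat z_\rho-l}{j-l}.$$
On the documents in question, $\hat z_\rho=z_\rho$ takes its values in $\{0,\dots,h\}$, so the product is correct. The bounds follow from Lemma 1, since the heights and the number of operations in $\tau$ are bounded in terms of $e$. □

We turn to the flat part. For $u,v\in\Sigma^+$, $f\in\Sigma^*$, $0\le\alpha<|u|$, and $0\le\beta<|v|$, let $Y_{u,v,f,\alpha,\beta}(w)$ be 1 if

- $u$ is a prefix and $v$ is a suffix of $w$,
- $|w|\ge|u|+|v|-1$, and
- $f$ is a substring of $w[\alpha,|w|-\beta]$,

and 0 otherwise. Let $E_{w'}(w)$ be 1 if $w=w'$, and 0 otherwise.

**Lemma 3** *For each triple $(P,F,S)$ of a wrapper of size at most $s$, there is a sum $g$ of $O(s^5)$ functions of the types $Y$ and $E$ such that, for $w\in\Sigma^+$, we have $g(w)=0$ iff $w\in G(P,F,S)$.*

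*Proof.* Write $G=G(P,F,S)$. Let $\hat P$ consist of $\lambda$ and all prefixes of words in $P$, and let $\hat S$ consist of $\lambda$ and all suffixes of words in $S$. A *left exit* is a word in $\hat P\Sigma\setminus\hat P$. A *right exit* is a word in $\Sigma\hat S\setminus\hat S$. There are $O(s^2)$ exits. The summands of $g$ are the following.

(a) $E_{w'}$, for every nonempty $w'\in\hat P\hat S\setminus G$.

(b) $Y_{u,v,\lambda,0,0}$, for every left exit $u$ and right exit $v$ such that $u$ has no prefix in $P$ or $v$ has no suffix in $S$.

(c) $Y_{u,v,f,\alpha,\beta}$, for every other pair of a left exit $u$ and a right exit $v$, and every $f\in F$. Here $\alpha$ is the length of the longest prefix of $u$ in $P$, and $\beta$ is the length of the longest suffix of $v$ in $S$.

Given $w$, let $u_0$ be its longest prefix in $\hat P$ and $v_0$ its longest suffix in $\hat S$. A left exit that is a prefix of $w$ must be $u_0$ followed by one letter, and symmetrically for right exits.

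If $|u_0|+|v_0|\ge|w|$, then $w\in\hat P\hat S$. The summands (b) and (c) vanish by their length condition, and (a) gives the claim.

Otherwise $w\notin\hat P\hat S$, and only the one pair $u,v$ of exits extending $u_0,v_0$ in $w$ can contribute. The words $w$ and $u$ have the same prefixes in $P$, and $w$ and $v$ have the same suffixes in $S$. So in case (b) we have $w\notin G$ and $g(w)=1$. In case (c), the word $w[\alpha,|w|-\beta]$ is nonempty and lies inside the middle part of every factorization of $w$ in $P\cdot\Sigma^+\cdot S$. Thus $w\in G$ iff this word contains no member of $F$, that is, iff $g(w)=0$. □

Now we assign a feature vector $\varphi(y)$ to each piece $y=(i,D,a,b)$. There is a separate block of coordinates for each of the indices $1,\dots,t$, and $\varphi(y)$ vanishes outside block $i$. In block $i$, its coordinates are

- $X_{\bar u}(b)$ and $\sum_{a<p\le b}X_{\bar u}(p)$, for all $\bar u$ of length at most $4d$, and
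- the values at $D[a,b]$ of all functions of the types $Y$ and $E$.

The map $\varphi$ does not depend on the wrapper. It has infinitely many coordinates, all with values in $\mathbb N$.

Let $|D|\le N$. At most $N+1$ words end at a position, so the coordinates of the first kind sum to at most $8d(N+1)^{8d}$. Those of the second kind sum to at most $(N+1)^6+1$. Therefore
$$\|\varphi(y)\|_1\le U:=10d(N+1)^{8d},$$
and direct enumeration lists the nonzero coordinates in polynomial time. For a marking $x$, let $\Phi(x)$ be the sum of $\varphi(y)$ over its pieces.

**Theorem 2** *There is a constant $\kappa_d$ such that, for every $W\in\mathcal{HW}_d$ of size at most $s$, there is a finitely supported vector $\theta^*$ with $\|\theta^*\|_1\le B:=\kappa_ds^{4d+2}$ and the following properties.*

1. *If $W$ accepts $x$, then $\langle\theta^*,\varphi(y)\rangle=0$ for every piece $y$ of $x$.*
2. *If $W$ rejects $x$, then $\langle\theta^*,\Phi(x)\rangle\ge1$.*

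*Proof.* For $\rho=(o,c,h)\in Reg$, put $r_\rho=\prod_{l=0}^h(\hat z_\rho-l)$. Since $h+1\le2h$, this is a counting function of degree $2d$ and weight $O(s^{2d})$. Let $g_i$ be the function that Lemma 3 provides for the $i$-th triple. Give the piece $y=(i,D,a,b)$ the penalty
$$g_i(D[a,b])+\sum_{a<p\le b}\Bigl(\sum_{\rho\in Reg}r_\rho(p)^2+\sum_{\tau\in In_i}(1-f_\tau(p))^2\Bigr)+\sum_{\tau\in End_i}(1-f_\tau(b))^2 .$$

By Lemma 1, each square is a counting function of degree $4d$ and weight $O(s^{4d})$. So the penalty has the form $\langle\theta^*,\varphi(y)\rangle$. Each of the $t\le s$ blocks of $\theta^*$ has $\ell_1$-norm $O(s^5+s^{4d+1})$, which gives the bound $B$. All terms of the penalty are nonnegative on all documents.

Suppose $D$ is well-formed for all regions. Then every $r_\rho$ vanishes and every $f_\tau$ equals $\tau$. Hence all penalties vanish if $x$ is accepted, and some term is at least 1 if $x$ is rejected.

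Otherwise $x$ is rejected. Choose a region $\rho$ of least order for which $D$ is not well-formed. The regions occurring in its two tests have smaller order, so $\hat z_\rho=z_\rho$ by Lemma 2. At some position $p$, this depth is an integer outside $\{0,\dots,h\}$. Then $r_\rho(p)^2\ge1$, and $p$ lies in one of the pieces. □

Note that every word naming a coordinate in the support of $\theta^*$ is an anchor, $\lambda$, an exit, or a member of one of the sets $\hat P\hat S$. We take $\kappa_d\ge1$, and from now on $\|\cdot\|$ is the Euclidean norm.

## 4 Learning Hierarchical Wrappers

### 4.1 Corrections and Marked Text

A learner knows $\Sigma$, $n$, and $d$. Its hypotheses are procedures that accept or reject markings.

In *learning from corrections*, the user repeatedly presents a marking on which the current hypothesis and the target disagree. The marking is *missing* if the hypothesis rejects it, and *spurious* if the hypothesis accepts it. The user chooses the documents and does not say what is wrong with a spurious marking. This is the interaction sketched in [12, Section 1]. Formally, it is learning from equivalence queries [2] with hypotheses that may lie outside the class.

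A learner is *efficient* if the number of corrections, the update time, and the time for evaluating a hypothesis are polynomial in the size of the target and the length of the longest document involved.

A *marked text* for $W$ is an enumeration of the markings that $W$ accepts. A learner identifies $W$ from marked text if, on every such enumeration, its hypotheses stabilize on one that accepts exactly these markings.

All our learners declare certain pieces *admissible* and accept a marking iff all its pieces are admissible. For a document $D$, draw an edge from $(i-1,a)$ to $(i,b)$ for every admissible piece $(i,D,a,b)$. The accepted markings are the paths from $(0,0)$ to $(t,|D|)$ in this acyclic graph. So they can be counted in polynomial time and listed with polynomial delay, for arbitrary arity.

### 4.2 Limitations

Call a learning problem *DNF-hard* if an efficient learner for it yields a polynomial-time learner, from equivalence queries with arbitrary efficient hypotheses, for DNF formulas with given numbers of variables and terms. The latter would make DNF formulas efficiently PAC learnable (cf. [2]). Daniely and Shalev-Shwartz [9] exclude this under an assumption on the hardness of refuting random $k$-SAT formulas.

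**Theorem 3** *With the alphabet as part of the input, learning from corrections is DNF-hard in each of the following cases.*

1. *Regions are opened and closed by plain anchor sets, but their height is unbounded.*
2. *All regions have height 1, but their order is unbounded.*
3. *The order is 2, but surplus anchors are ignored, i.e., the depth is truncated to $\{0,\dots,h\}$ after each position.*
4. *The targets are island wrappers of arity 2 with finite anchor languages, but hypotheses and corrections concern documents and tuples of strings without positions.*

*Proof.* In each case we map assignments to instances in polynomial time, and formulas to targets of polynomial size, so that an instance is accepted iff the assignment satisfies the formula. Hypotheses then pull back to assignments, and counterexamples become corrections. By complementation we may also start from a CNF formula.

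Let $C_1,\dots,C_k$ be clauses over $m$ variables, viewed as sets of literals. Use letters $\ell,\ell'$ for every literal $\ell$, and a letter $\#$. An assignment with true literals $\ell_1,\dots,\ell_m$ is mapped to $\ell_1\cdots\ell_m\,\#\,\ell_m'\cdots\ell_1'$, with $\#$ marked. All three triples are $(\{\lambda\},\emptyset,\{\lambda\})$.

For (1), put $\rho_j=(C_j,\{\ell'\mid\ell\in C_j\},m)$ and $End_2=\{\neg[\rho_j=0]\mid j\le k\}$. The document is well-formed, and the depth of $\rho_j$ at $\#$ is the number of true literals in $C_j$. For (3), the same construction works with height 1.

For (2), let $A_{j,i}$ contain the literals of the $i$-th variable that are not in $C_j$. Put $\rho_{j,1}=(A_{j,1},\emptyset,1)$ and $\rho_{j,i}=(A_{j,i}\wedge[\rho_{j,i-1}=1],\emptyset,1)$ for $i>1$. Each region is opened at most once, and $\rho_{j,m}$ is opened iff $C_j$ is false. Take $End_2=\{[\rho_{j,m}=0]\mid j\le k\}$.

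For (4), let $T_1\vee\dots\vee T_k$ be a DNF formula. Use letters $(j,\ell)$ and five further letters $\langle,\rangle,a,b,\#$. Map the assignment to the tuple $(a,b)$ and the document $\#D_1\#\cdots\#D_k\#$, where
$$D_j=\langle a\rangle\,(j,\ell_1)\cdots(j,\ell_m)\,\langle b\rangle .$$
Put $L_1=\{\langle\}$ and $R_1=R_2=\{\rangle\}$. Let $L_2$ contain $\langle$ and every $(j,\ell)$ for which the negation of $\ell$ occurs in $T_j$. An $a$ and a $b$ from different blocks cannot be paired, since a further $\langle$ lies between their anchors. Those in $D_j$ can be paired iff $T_j$ is true. □

Positive examples need some additional information.

**Theorem 4** *The class $\mathcal{HW}_1$ is not identifiable from marked text.*

*Proof.* Let $W$ accept all markings, and let $W_w$ arise from it by putting $F_2=\{w\}$. Each $W_w$ accepts a proper subset of the markings. Every finite set of markings is accepted by $W_w$ if $w$ is long enough. But in an identifiable class, every member has a finite subset that lies in no smaller member (cf. [1]). □

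### 4.3 Learning from Corrections

We come to the main result. We also allow *false* corrections, in which the user objects to a verdict that agrees with the target.

**Theorem 5** *For every fixed $d$, the class $\mathcal{HW}_d$ is efficiently learnable from corrections. The learner needs no bound on the size of the target. If the target has size $s$, the documents in the corrections have length at most $N$, and at most $k$ corrections are false, then there are at most*
$$Q^2+2k(Q+1)$$
*corrections in total, where $Q=6t^2BU=O(s^{4d+4}N^{8d})$.*

*Proof.* Extend each feature vector by one coordinate, putting $\psi(y)=(\varphi(y),-1)$.

> **Learner $M_1$:** Start with $v=0$. A piece $y$ is admissible iff $\langle v,\psi(y)\rangle\le0$.
>
> On a missing marking, choose an inadmissible piece $y$ of it and add $\Delta=-\psi(y)$ to $v$.
>
> On a spurious marking with pieces $y_1,\dots,y_t$, add $\Delta=\sum_i\psi(y_i)$ to $v$.

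Every update satisfies $\langle v,\Delta\rangle\le0$ and $\|\Delta\|\le t(U+1)\le2tU$. After $m$ updates we therefore have $\|v\|\le2tU\sqrt m$.

Let $v^*=(2t\theta^*,1)$, with $\theta^*$ from Theorem 2. Then $\|v^*\|\le3tB$. A true report of a missing marking gives $\langle v^*,\Delta\rangle=1$, because every piece of that marking has penalty 0. A true report of a spurious marking gives $\langle v^*,\Delta\rangle\ge2t-t\ge1$. A false correction gives $\langle v^*,\Delta\rangle\ge-Q$ by the Cauchy–Schwarz inequality. Thus
$$m-k(Q+1)\le\langle v^*,v\rangle\le Q\sqrt m\le\frac{m+Q^2}{2},$$
which proves the bound.

The vector $v$ is integral and has $\ell_1$-norm at most $2mtU$. The names of its nonzero coordinates have polynomial length. Storing only these coordinates makes updates and evaluations polynomial. □

On documents that are well-formed for the target, it makes no difference whether surplus anchors are rejected or ignored. So on a source consisting of such documents, Theorem 5 applies under both readings.

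Without tests and regions, the dependence on $N$ disappears from the number of corrections.

**Theorem 6** *Flat wrappers, and in particular island wrappers with finite anchor languages, are efficiently learnable from $O(s^8\log s)$ true corrections. Here $s$ is the unknown size of the target, and the documents may have any length.*

*Proof.* We use only the coordinates of the types $Y$ and $E$, and call one *active* on a piece if its value there is 1. Encode their names in a prefix-free way, such that the $J=O(s^6)$ coordinates in the support of $\theta^*$ have codes of length at most $l=O(s\log s)$. The usual letter-by-letter encoding achieves this without knowledge of $s$.

> **Learner $M_2$:** Give a coordinate with a code of length $j$ the initial weight $2^{-j}$. A piece is admissible iff its active coordinates have total weight less than 1.
>
> On a missing marking, set the weights of all coordinates active on its pieces to 0.
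>
> On a spurious marking, double these weights.

Only changed weights are stored. Coordinates in the support of $\theta^*$ are never active on accepted markings, so their weights never decrease. Every spurious marking doubles at least one of them, and only weights below 1 are doubled. Hence at most $Jl$ spurious markings are reported.

The total weight is initially at most 1, by Kraft's inequality. It rises by less than $t$ for each spurious marking and falls by at least 1 for each missing one. Hence at most $1+tJl$ missing markings are reported. □

### 4.4 Learning from Positive Examples

Now suppose that the user only marks correct tuples, according to an arbitrary unknown distribution, while the learner can read the unmarked source. The number of examples will grow only polylogarithmically with the number of documents.

**Theorem 7** *Fix $d$. Let $\mathcal D$ be a set of $K$ documents of length at most $N$, let $W\in\mathcal{HW}_d$ have size at most $s$, and let $\mu$ be any distribution on the markings of these documents that $W$ accepts. There is a learner which receives $\mathcal D$, $s$, numbers $\varepsilon,\delta\in(0,1)$, and $m$ independent examples from $\mu$, and describes a nonempty set $H$ of markings on $\mathcal D$ such that*

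1. *$W$ accepts at least a fraction $1-\varepsilon$ of $H$, and*
2. *with probability at least $1-\delta$, we have $\mu(H)\ge1-\varepsilon$.*

*The number $m$ is polynomial in $s,N,1/\varepsilon,1/\delta$, and $\log K$. The time is polynomial in these quantities and $K$.*

*Proof.* Restrict all vectors to the polynomially many coordinates that are nonzero on some piece from $\mathcal D$. Let $V$ be the span of the feature vectors of the pieces of the examples. By Theorem 2, $\theta^*$ is orthogonal to $V$.

> **Learner $M_3$:** Initially all pieces are admissible. Let $H$ always denote the set of markings on $\mathcal D$ whose pieces are admissible. Repeat the following.
>
> Compute the average of $\Phi(x)$ over $x\in H$, and let $\xi$ be its component orthogonal to $V$.
>
> If $\|\xi\|\le\varepsilon/B$, stop. Otherwise, make every piece $y$ with $\langle\xi,\varphi(y)\rangle>\|\xi\|^2/(2t)$ inadmissible.

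The examples are never removed, so $H$ stays nonempty. One round takes polynomial time: count the paths through each edge in the graphs of Subsection 4.1, and use Gaussian elimination.

When the learner stops, Theorem 2 bounds the fraction of rejected markings in $H$ by the average of $\langle\theta^*,\Phi(x)\rangle$. This average equals $\langle\theta^*,\xi\rangle\le\varepsilon$. This proves (1).

Next we bound the number of rounds that remove pieces. Put $\gamma=\varepsilon/(2tB)$. The average of $\langle\xi,\Phi(x)\rangle$ over $H$ is $\|\xi\|^2$. The value is at most $\|\xi\|^2/2$ for a marking that survives the round, and at most $tU\|\xi\|$ for any marking. So the round removes at least a fraction $\|\xi\|/(2tU)>\gamma/U$ of $H$. Initially $|H|\le KN^t$. Hence there are at most
$$T=(U/\gamma)\ln(KN^t)$$
such rounds.

For (2), let $C(x)=\sum_y\varphi(y)\varphi(y)^{\mathsf T}$, where $y$ ranges over the pieces of $x$. This matrix has Frobenius norm at most $tU^2$. Let $C$ be its expectation under $\mu$, and let $\hat C$ be its average over the examples. By independence, the expectation of $\|C-\hat C\|_F^2$ is at most $t^2U^4/m$. So, with probability at least $1-\delta$,
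$$\|C-\hat C\|_F\le\eta:=tU^2/\sqrt{\delta m}.$$

Assume this event. Every unit vector $\omega$ orthogonal to $V$ satisfies $\omega^{\mathsf T}\hat C\omega=0$. Consequently, for all such vectors simultaneously,
$$\mathbb E_{x\sim\mu}\sum_y\langle\omega,\varphi(y)\rangle^2=\omega^{\mathsf T}C\omega\le\eta .$$
A marking removed in a round has a piece with $\langle\omega,\varphi(y)\rangle>\gamma$, where $\omega=\xi/\|\xi\|$. By Markov's inequality, the round removes $\mu$-mass at most $\eta/\gamma^2$. The total loss $T\eta/\gamma^2$ is at most $\varepsilon$ as soon as
$$m\ge\frac1\delta\Bigl(\frac{TtU^2}{\varepsilon\gamma^2}\Bigr)^2 .$$
This is polynomial in the stated quantities. □

Finally, the obstacle of Theorem 4 disappears if the learner is given some text in which all anchors occur, for instance a concatenation of unmarked pages. It need not be told where they occur.

**Theorem 8** *Fix $d$. Given a word $Z$ that contains all anchors of the target as substrings, a learner can identify every $W\in\mathcal{HW}_d$ from marked text with polynomial update time. None of its hypotheses accepts a marking that $W$ rejects. The number of changes of hypothesis is polynomial in $|Z|$, $|\Sigma|$, and $n$ alone.*

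*Proof.* Let $A$ consist of $\lambda$, the letters, and the substrings of $Z$. Keep only the coordinates whose names use words from $AA$, and let $\varphi'$ be the restriction of $\varphi$ to them. Their number $J$ is polynomial in $|Z|$, $|\Sigma|$, and $n$. By the remark after Theorem 2, they include the support of $\theta^*$.

> **Learner $M_4$:** Maintain the span $V$ of the vectors $\varphi'(y)$, where $y$ ranges over the pieces of the markings seen so far. A piece $y$ is admissible iff $\varphi'(y)\in V$.

The vector $\theta^*$ is orthogonal to $V$. So every marking accepted by the hypothesis has penalty 0 and is accepted by $W$. The hypothesis changes only when the dimension of $V$ grows, which happens at most $J$ times. The final hypothesis accepts every marking in the text and is therefore correct. Updates are done by Gaussian elimination. □

## 5 Conclusions

For finite anchor sets and fixed order, both questions raised in [12] have a positive answer in the interactive scenario. Hierarchical wrappers can be learned in polynomial time, although the user sees only flat tuples and the learner is told nothing about the regions. Positive examples suffice under the conditions of Theorems 7 and 8.

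The excluding conditions, which are the reason for using negation in wrappers, play two roles. They obstruct identification from text, as in Theorem 4. Yet excluding surplus anchors is what makes hidden states computable by counting, and without it even wrappers of order 2 are DNF-hard.

Our exponents are large, and we do not claim that they are optimal. We leave open whether, in the presence of regions, an efficient learner can manage with a number of corrections independent of the document length. It is also open when the learner can output a readable wrapper in place of a numerical extraction procedure.
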